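\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rg}[2]{\llbracket #1,#2\rrbracket}

\begin{document}

\title{A Short Converse for Private Distributed Storage with Shared Secret Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $L$ servers, each of which holds an independent $n$-bit key known to a user. By public communication, the user stores a file that any $t$ servers can recover and that is hidden from any $z$ servers. A theorem of Chou states that the longest such file has $n(t-z)$ bits, and that storing it costs $nz$ random bits, $n$ bits of storage per server, $Ln$ bits of communication and, under a leakage symmetry condition, $n$ bits of communication to each server. We derive the whole converse, for all parameters, from one short chain of entropy inequalities that does not use the symmetry condition. The bounds are attained when $L\leq 2^n$ and, more generally, whenever an ideal ramp scheme with $n$-bit shares exists. This hypothesis is implicit in the original work. We show that it is necessary, so that our proof covers every case in which the theorem is true. The multi-user version follows under the same hypothesis for each user.
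\end{abstract}

\section{Introduction}

Secret sharing \cite{shamir,blakley} protects a stored file against both the loss and the compromise of some servers, provided that the shares reach the servers privately. Chou \cite{chou} measured the price of this provision in a model where all transmissions are public and the user has an $n$-bit key in common with each server. The main result of that work \cite[Th.~7]{chou}, extended to several users in \cite[Th.~10]{chou}, gives the largest file length together with the least randomness, communication, and storage needed at that length.

The difficulty lies in the converse, which takes nine lemmas in \cite{chou} and treats each resource separately. Total communication is bounded by a double count over pairs of sets of servers. Individual communication is bounded, under a symmetry condition, by optimizing over leakage profiles with concave envelopes. Randomness is bounded by a second double count, which is then iterated. Keshvari and Chou \cite{keshvari} recently generalized the result to nonzero leakage. They also give a separate converse for each resource, and they retain the double count for total communication and the symmetry condition.

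In this paper, all the resource bounds are read off from a single inequality, whose proof takes a few lines. It requires no counting, no optimization, and no symmetry condition. For achievability, we use the scheme of \cite{chou}, namely ramp secret sharing \cite{blakleymeadows,yamamoto} followed by one-time pads, and we verify it directly. The complete proof consists of Appendices~\ref{app:conv} and~\ref{app:ach}, and relies only on basic properties of entropy and on polynomial interpolation.

One qualification is needed. The statement in \cite{chou} has no restriction on $n$, but the ramp scheme that it invokes does not exist for all $n$ (its existence is an explicit assumption in \cite{keshvari}). The statement is in fact false for $(n,t,z,L)=(1,2,1,3)$. We prove the converse for all parameters, we prove the equalities whenever the ramp scheme exists, which includes all $n\geq\log_2L$, and we show that the formula for the file length fails in every other case.

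Section~\ref{sec:mot} explains the idea of the proof and its relation to earlier work. Section~\ref{sec:ps} defines the model, and Section~\ref{sec:res} states the results. Section~\ref{sec:multi} treats several users, and Section~\ref{sec:concl} concludes.

\section{Proof motivation and comparison with traditional secret sharing}\label{sec:mot}

\textbf{In traditional secret sharing}, a share is at least as long as the information about the secret that it adds to a set of other shares; see \cite{kgh} for threshold schemes and \cite{ogata,farras} for non-perfect schemes. Hence $n$-bit shares support a secret of at most $n(t-z)$ bits. When this length is reached, no share has any slack, and any $t$ shares are independent and uniform. This rigidity underlies the characterizations of ideal ramp schemes by Jackson and Martin \cite{jackson}, for strong schemes, and by Stinson \cite[Th.~5.3]{stinson} in general. Bounds on the dealer's randomness go back to \cite{blundo}.

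\textbf{In the storage problem}, only the keys are known to have $n$ bits, so this rigidity does not directly apply to the messages or to the stored data. However, a storage strategy contains two secret sharing schemes.
\begin{enumerate}
\item Given all the messages, the keys are shares of the file. These shares have $n$ bits, so any $t-1$ of them miss at least $n$ bits of a file of length $n(t-z)$.
\item Given all the keys, the stored data are shares of the file. The entropy of these shares has to be paid for in storage, in communication, and in local randomness.
\end{enumerate}
Our proof rests on the observation that \emph{a set of servers knows no more in the second scheme than in the first}. The $n$ missing bits therefore carry over to the second scheme, where they bound the three resources at once. The independence property behind this comparison, stated in \eqref{eq:local} below, is also used in \cite[Lemma~3]{chou}.

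\section{Problem statement}\label{sec:ps}

Notation: $\rg{a}{b}$ is the set of integers $i$ with $a\leq i\leq b$. For a family $(Y_l)$ and a set of indices $\cB$, we write $Y_{\cB}\triangleq(Y_l)_{l\in\cB}$. Entropies are in bits, and lengths are nonnegative integers.

The model is that of \cite{chou}. Fix integers $n\geq1$ and $1\leq z<t\leq L$, and let $\cL\triangleq\rg{1}{L}$.

\begin{defn}\label{def:strat}
Let the file $F$, the local randomness $R$, and the keys $K_1,\dots,K_L$ be independent uniform binary strings of lengths $r^{(F)}$, $r^{(R)}$, and $n,\dots,n$. A storage strategy specifies, for each $l\in\cL$,
\begin{itemize}
\item a public message $M_l=h_l(R,K_l,F)$ of $r_l^{(M)}$ bits;
\item the data $S_l=g_l(M_l,K_l)$ kept by Server $l$, of $r_l^{(S)}$ bits.
\end{itemize}
Write $M\triangleq M_{\cL}$ and $K\triangleq K_{\cL}$. The strategy is valid if, for all $\cA,\cU\subseteq\cL$,
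\begin{align}
|\cA|\geq t&\implies H(F|S_{\cA})=0,\label{eq:rec}\\
|\cU|\leq z&\implies I(F;M,K_{\cU})=0.\label{eq:sec}
\end{align}
\end{defn}

\begin{defn}\label{def:opt}
Let $r_\star^{(F)}$ be the largest file length of a valid strategy. Among valid strategies with this file length, let $r_\star^{(R)}$, $r_{l,\star}^{(S)}$, $r_{l,\star}^{(M)}$, and $r_{\Sigma,\star}^{(M)}$ be the least values of $r^{(R)}$, $r_l^{(S)}$, $r_l^{(M)}$, and $\sum_{l\in\cL}r_l^{(M)}$, respectively.
\end{defn}

The leakage symmetry condition of \cite{chou}, which we do not impose, is that
\begin{equation}\label{eq:sym}
I(F;M_{\cB},K_{\cB})\text{ depends on $\cB\subseteq\cL$ only through }|\cB|.
\end{equation}

\section{Main results}\label{sec:res}

\subsection{Impossibility results}

\begin{thm}[Converse]\label{th:conv}
Every valid strategy satisfies $r^{(F)}\leq n(t-z)$. If $r^{(F)}=n(t-z)$, then
\[
r^{(R)}\geq nz,\qquad r_l^{(S)}\geq n,\qquad r_l^{(M)}\geq n,\quad\forall l\in\cL.
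\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The three resource bounds come from the inequality $H(S_l|S_{\cB},K)\geq n$, which holds at file length $n(t-z)$ for every set $\cB$ of fewer than $t$ servers other than $l$. In \cite{chou}, the storage bound follows from the convention that a server's storage must initially hold its key. Theorem~\ref{th:conv} does not need this convention.

\begin{rem}
Condition \eqref{eq:sym} is not automatic at the largest file length, so removing it does strengthen the result. Take $L=t=3$, $z=1$, $F=(F',F'')$, and $R=(V,W)$, with blocks of $n$ bits. Send $M_1=V\oplus K_1$, $M_2=V\oplus W\oplus F'\oplus K_2$, and $M_3=(V\oplus F''\oplus K_3,W)$, and let $S_l=(M_l,K_l)$. This strategy is valid. Servers $1$ and $2$ learn nothing about $F$ from their own messages and keys, whereas Servers $1$ and $3$ learn $F''$.
\end{rem}

\subsection{Capacity results}

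\begin{defn}\label{def:ramp}
An ideal ramp scheme for $(n,t,z,L)$ maps independent uniform strings $F$ and $R$, of $n(t-z)$ and $nz$ bits, to $n$-bit shares $X_1,\dots,X_L$ such that any $t$ shares determine $F$ and any $z$ shares are jointly independent of $F$.
\end{defn}

The usual definition does not prescribe the length of $R$. The argument in Appendix~\ref{app:nec} shows that this makes no difference to existence.

\begin{thm}[cf.\ {\cite[Th.~7 and Cor.~1]{chou}}]\label{th:main}
Suppose that $L\leq2^n$ or, more generally, that an ideal ramp scheme for $(n,t,z,L)$ exists. Then
\begin{gather*}
r_\star^{(F)}=n(t-z),\qquad r_\star^{(R)}=nz,\qquad r_{\Sigma,\star}^{(M)}=Ln,\\
r_{l,\star}^{(S)}=r_{l,\star}^{(M)}=n,\quad\forall l\in\cL.
\end{gather*}
One strategy attains all these values, and it satisfies \eqref{eq:sym}.
\end{thm}
\begin{proof}
Appendix~\ref{app:ach} gives a valid strategy that satisfies \eqref{eq:sym} and meets every bound of Theorem~\ref{th:conv} with equality.
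\end{proof}

In particular, the optimal values are the same whether or not \eqref{eq:sym} is imposed. The next two propositions are complements, and neither is used to prove Theorem~\ref{th:main}. The first shows that its hypothesis cannot be weakened.

\begin{prop}\label{prop:nec}
If $r_\star^{(F)}=n(t-z)$, then an ideal ramp scheme for $(n,t,z,L)$ exists. Moreover, if $L>(t-1)2^n$, then $r_\star^{(F)}=0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

For example, when $(t,z)=(2,1)$, the equalities of Theorem~\ref{th:main} hold if and only if $L\leq2^n$.

The intermediate bounds \cite[Ths.~3--5]{chou} are proportional to the file length, and their proofs also apply to shorter files. Conditioning on the keys recovers them too.

\begin{prop}[\cite{chou}]\label{prop:short}
For a valid strategy with any file length, let $\rho\triangleq r^{(F)}/(t-z)$. Then $\sum_{l\in\cL}r_l^{(M)}\geq L\rho$ and $r^{(R)}\geq z\rho$. If \eqref{eq:sym} holds, then $r_l^{(M)}\geq\rho$ for all $l\in\cL$.
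\end{prop}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\section{Extension to multiple users}\label{sec:multi}

\subsection{Problem statement}

Each user $d\in\cD\triangleq\rg{1}{D}$ runs a strategy as in Definition~\ref{def:strat}, with parameters $(n_d,t_d,z_d)$, file $F_d$, randomness $R_d$, keys $K_{d,l}$, and messages $M_{d,l}$. All files, random strings, and keys are mutually independent. The storage $r_l^{(S)}$ is the total length that Server $l$ allots to the users. We require \eqref{eq:rec} for each user and, for all $d\in\cD$ and $|\cU|\leq z_d$,
\begin{equation}\label{eq:secD}
I\big((F_i)_{i:z_i\geq z_d};(M_{i,\cL},K_{i,\cU})_{i\in\cD}\big)=0.
\end{equation}
The optimal quantities of User $d$ are defined as in Definition~\ref{def:opt}, with only the file of User $d$ required to have maximal length. Here we adopt the convention of \cite[App.~B]{chou} that the storage of a server must be able to hold its keys.

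\subsection{Results}

\begin{thm}[cf.\ {\cite[Th.~10 and Cor.~2]{chou}}]\label{th:multi}
Suppose that, for every $d\in\cD$, an ideal ramp scheme for $(n_d,t_d,z_d,L)$ exists, as is the case when $L\leq2^{n_d}$. Then, for all $d\in\cD$ and $l\in\cL$,
\begin{gather*}
r_{d,\star}^{(F)}=n_d(t_d-z_d),\qquad r_{d,\star}^{(R)}=n_dz_d,\\
r_{d,l,\star}^{(M)}=n_d,\qquad r_{d,\Sigma,\star}^{(M)}=Ln_d,\qquad r_{d,l,\star}^{(S)}=\sum_{i\in\cD}n_i.
\end{gather*}
One strategy attains all these values, and it satisfies \eqref{eq:sym} for each user.
\end{thm}
\begin{proof}
Condition \eqref{eq:secD} implies \eqref{eq:sec} for each user, so Theorem~\ref{th:conv} gives the bounds on file length, randomness, and communication. The storage bound holds because the keys of a server occupy $\sum_in_i$ bits.

Conversely, let each user run the strategy of Theorem~\ref{th:main}, and let $|\cU|\leq z_d$. The triples $(F_i,M_{i,\cL},K_{i,\cU})$, $i\in\cD$, are independent. The left side of \eqref{eq:secD} is therefore $\sum_{i:z_i\geq z_d}I(F_i;M_{i,\cL},K_{i,\cU})$, which vanishes by \eqref{eq:sec}.
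\end{proof}

The hypothesis is again necessary, by Proposition~\ref{prop:nec} applied to each user. If all users store files of maximal length, then Theorem~\ref{th:conv} gives the storage bound $\sum_in_i$ even without the convention on keys.

\section{Concluding remarks}\label{sec:concl}

At file length $n(t-z)$, the data of each server have at least $n$ bits of entropy given all the keys and the data of any $t-1$ other servers. This fact accounts for the optimal storage, communication, and randomness, with no symmetry assumption. The length $n(t-z)$ is reached exactly when an ideal ramp scheme exists, which is a question of design theory \cite{stinson}. We have not determined $r_\star^{(F)}$ in general for the remaining parameters, all of which have $n<\log_2L$.

\appendices

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

We use two facts. First, for any $Y$ and $Z$, the chain rule gives
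\begin{equation}\label{eq:chain}
H(F|Z)\leq H(Y|Z)+H(F|Y,Z).
\end{equation}
Second, $M_{\cB}$ and $S_{\cB}$ are functions of $(F,R,K_{\cB})$, so
\begin{equation}\label{eq:local}
(F,M_{\cB},S_{\cB},K_{\cB})\text{ is independent of }K_{\cL\setminus\cB}.
\end{equation}

\emph{File length.} Let $\cU\subseteq\cB\subseteq\cL$ with $|\cU|=z$. By \eqref{eq:sec}, and by \eqref{eq:chain} with $Y=K_{\cB\setminus\cU}$,
\begin{equation}\label{eq:file}
r^{(F)}=H(F|M,K_{\cU})\leq n(|\cB|-z)+H(F|M,K_{\cB}).
\end{equation}
For $|\cB|=t$, the last term vanishes by \eqref{eq:rec}. Hence $r^{(F)}\leq n(t-z)$.

\emph{Main inequality.} Assume now that $r^{(F)}=n(t-z)$. For $|\cB|=t-1$ and $l\notin\cB$,
\begin{align}
n&\stackrel{(a)}{\leq}H(F|M,K_{\cB})\stackrel{(b)}{\leq}H(F|S_{\cB},K_{\cB})\nonumber\\
&\stackrel{(c)}{=}H(F|S_{\cB},K)\stackrel{(d)}{\leq}H(S_l|S_{\cB},K),\label{eq:key}
\end{align}
where $(a)$ is \eqref{eq:file}, $(b)$ holds because $(M,K_{\cB})$ determines $S_{\cB}$, $(c)$ holds by \eqref{eq:local}, and $(d)$ holds by \eqref{eq:chain} with $Y=S_l$ and by \eqref{eq:rec}. Since conditioning reduces entropy, $H(S_l|S_{\cB},K)\geq n$ also holds for every smaller set $\cB$ that does not contain $l$.

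\emph{Storage and communication.} Taking $\cB=\emptyset$ gives $n\leq H(S_l|K)\leq r_l^{(S)}$. Since $(M_l,K)$ determines $S_l$, it also gives $n\leq H(M_l|K)\leq r_l^{(M)}$.

\emph{Randomness.} For $\cU=\rg{1}{z}$,
\begin{align}
r^{(R)}&\stackrel{(a)}{\geq}H(S_{\cU}|F,K_{\cU})\stackrel{(b)}{=}H(S_{\cU}|K_{\cU})\nonumber\\
&\geq H(S_{\cU}|K)=\sum_{l=1}^{z}H(S_l|S_{\rg{1}{l-1}},K),\label{eq:rand}
\end{align}
where $(a)$ holds because $(R,F,K_{\cU})$ determines $S_{\cU}$, and $(b)$ holds because $F$ is independent of $(S_{\cU},K_{\cU})$ by \eqref{eq:sec}. Each term of the sum is at least $n$, so $r^{(R)}\geq nz$.\qed

\section{Achievability for Theorem \ref{th:main}}\label{app:ach}

\emph{Ramp scheme for $L\leq2^n$.} We recall the standard polynomial construction \cite{shamir,blakleymeadows,yamamoto}; see also \cite[Th.~4.3]{stinson}. Identify $\{0,1\}^n$ with $\mathbb{F}_{2^n}$ and fix distinct elements $a_1,\dots,a_L$. Let $P$ be the polynomial of degree less than $t$ whose $z$ lowest coefficients form $R$ and whose other $t-z$ coefficients form $F$. Set $X_l\triangleq P(a_l)$. Any $t$ shares determine $P$, and hence $F$. For a fixed value of $F$ and $|\cU|=z$, the map $R\mapsto X_{\cU}$ is a bijection by interpolation, so $X_{\cU}$ is uniform and independent of $F$.

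\emph{Coding scheme.} Given any ideal ramp scheme, set $M_l\triangleq X_l\oplus K_l$ and $S_l\triangleq M_l\oplus K_l=X_l$, as in \cite{chou}. The lengths are $r^{(F)}=n(t-z)$, $r^{(R)}=nz$, and $r_l^{(M)}=r_l^{(S)}=n$. Condition \eqref{eq:rec} is immediate.

\emph{Security.} Let $|\cU|\leq z$. For each value of $(F,R)$, the tuple $Z\triangleq(K_{\cU},M_{\cL\setminus\cU})$ is a translate of $K$, and is thus uniform. Hence $Z$ is independent of $(F,X_{\cU})$. Since $(X_{\cU},Z)$ determines $(M,K_{\cU})$,
\[
I(F;M,K_{\cU})\leq I(F;X_{\cU},Z)=I(F;X_{\cU})=0.
\]

\emph{Symmetry.} We have $I(F;M_{\cB},K_{\cB})=I(F;X_{\cB})$. This equals $0$ for $|\cB|\leq z$, equals $n(t-z)$ for $|\cB|\geq t$, and grows by at most $n$ when a server joins $\cB$. It must therefore equal $n(|\cB|-z)$ in between, which proves \eqref{eq:sym}.\qed

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

Take a valid strategy and condition throughout on an event $M=m$ of positive probability. Write $X_l$ for the key $K_l$ under this conditional law. By \eqref{eq:rec} and \eqref{eq:sec}, $F$ is still uniform, any $t$ of the $X_l$ determine $F$, and any $z$ of them are jointly independent of $F$.

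Suppose that $r^{(F)}=n(t-z)$. We use an entropy version of \cite[Lemma~5.2]{stinson}. For disjoint $\cU,\cT$ of sizes $z$ and $t-z$,
\begin{align*}
n(t-z)&=I(F;X_{\cT}|X_{\cU})\\
&=H(X_{\cT}|X_{\cU})-H(X_{\cT}|F,X_{\cU}).
\end{align*}
Since $X_{\cT}$ has only $n(t-z)$ bits, it is uniform, independent of $X_{\cU}$, and a function of $(F,X_{\cU})$. In particular, each $X_l$ is uniform and independent of any set of $z$ others. Thus $R'\triangleq X_{\rg{1}{z}}$ is a uniform string of $nz$ bits. It is independent of $F$, and every $X_l$ is a function of $(F,R')$. These functions form an ideal ramp scheme.

Suppose now only that $r^{(F)}\geq1$. We use a collision argument of the kind known from the share alphabet bounds of Kilian and Nisan and of Cascudo, Cramer, and Xing; see \cite{cascudo,bogdanov}. Draw two vectors independently from the laws of $X_{\cL}$ given two different values of $F$. They agree in at most $t-1$ coordinates, because $t$ coordinates determine $F$. Since $z\geq1$, their $l$-th coordinates have the same law $p_l$ on $\{0,1\}^n$, and so agree with probability $\sum_xp_l(x)^2\geq2^{-n}$. Taking the expected number of agreements gives $L2^{-n}\leq t-1$.\qed

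\section{Proof of Proposition \ref{prop:short}}\label{app:short}

Steps $(b)$ and $(c)$ of \eqref{eq:key}, as well as \eqref{eq:rand}, hold at any file length. For disjoint $\cU,\cT$ of sizes $z$ and $t-z$, these two steps together with \eqref{eq:rec}, \eqref{eq:sec}, and \eqref{eq:chain} give
\begin{equation}\label{eq:block}
r^{(F)}\leq H(F|S_{\cU},K)\leq H(S_{\cT}|S_{\cU},K)\leq\sum_{l\in\cT}r_l^{(M)}.
\end{equation}
Thus the $t-z$ shortest messages have mean length at least $\rho$, and so do all $L$ messages.

Next, relabel the servers greedily, as in \cite[App.~E]{chou}, so that $l=i$ maximizes $H(S_l|S_{\rg{1}{i-1}},K)$ over $l\geq i$. Call this maximum $c_i$. Since conditioning reduces entropy, $c_1\geq\dots\geq c_L$. By \eqref{eq:block}, $r^{(F)}\leq c_{z+1}+\dots+c_t\leq(t-z)c_z$. By \eqref{eq:rand}, $r^{(R)}\geq c_1+\dots+c_z\geq z\rho$.

Finally, assume \eqref{eq:sym} and let $\alpha_{|\cB|}\triangleq I(F;M_{\cB},K_{\cB})$, which equals $I(F;M_{\cB},K)$ by \eqref{eq:local}. Since $\alpha_z=0$ and $\alpha_t=r^{(F)}$, some $i\in\rg{z}{t-1}$ has $\alpha_{i+1}-\alpha_i\geq\rho$. For any $l$, choose $\cB\subseteq\cL\setminus\{l\}$ of size $i$. Then $\rho\leq I(F;M_l|M_{\cB},K)\leq r_l^{(M)}$.\qed

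\end{document}
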